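# How strong a lockdown stops an SIR epidemic near herd immunity? Sharp bounds over contact structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the homogeneous SIR model, a temporary lockdown can stop the epidemic arbitrarily close to herd immunity if and only if it can multiply transmission by a factor no larger than a critical value. For an initially naive population this value is $\ln\mathcal R_0/(\mathcal R_0-1)$. We ask whether it can be trusted when $\mathcal R_0$ is known but the contact structure is not. We consider the multi-group SIR model with an irreducible transmission matrix, a common removal rate, and a lockdown that scales all contacts equally. In the limit of a naive population, we determine the infimum of the critical value over four classes of populations. The homogeneous population is the worst case among positive semidefinite contact matrices. Among all reciprocal contact matrices, the infimum is $\sqrt{2\ln\mathcal R_0/(\mathcal R_0^2-1)}$. Without reciprocity, we find the infimum for each number of groups, and it tends to $1/\mathcal R_0$ as this number grows. The proofs rest on sharp inequalities between three spectral radii. We also show that, when the lockdown is strong enough, the minimal time needed to bring the overshoot below $\varepsilon$ has a leading term as $\varepsilon\to0$ that is independent of the contact structure.

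## 1 Introduction

Much of the mathematical theory of lockdowns is built on the homogeneous SIR model
$$\dot S=-u\beta SI,\qquad \dot I=u\beta SI-\nu I. \tag{1}$$
Here $S$ and $I$ are the susceptible and infected proportions, and $u(t)\in[0,1]$ represents social distancing. Herd immunity is reached when $S$ falls to $1/\mathcal R_0$, where $\mathcal R_0=\beta/\nu>1$. The infections that occur afterwards form the *overshoot*.

Bliman, Duprez, Privat and Vauchelet [BDPV21] study controls with $\alpha\le u\le1$ up to a deadline $T$, and $u=1$ afterwards. A smaller $\alpha$ thus allows a stronger lockdown. They find the optimal control, and prove that the overshoot can be made arbitrarily small, by taking $T$ large, exactly when $\alpha$ does not exceed a critical value $\overline\alpha$. In the limit of a naive population, $(S(0),I(0))\to(1,0)$, their formula becomes
$$\overline\alpha=\frac{\ln\mathcal R_0}{\mathcal R_0-1}. \tag{2}$$
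This is less demanding than the level $1/\mathcal R_0$ needed to prevent the initial growth.

Formula (2) involves only $\mathcal R_0$, which is usually estimated long before the pattern of contacts. Is the lockdown it prescribes strong enough for a structured population with the same $\mathcal R_0$? If it is not, which lockdown is? The present article answers both questions for the multi-group SIR model, when all contacts are reduced by the same factor. The answer depends on the symmetry of the contacts, as Table 1 shows.

| Contact structure | Infimum of $\overline\alpha$ | $\mathcal R_0=1.5$ | $2$ | $2.5$ | $2.9$ | $3.5$ |
|---|---|---|---|---|---|---|
| positive semidefinite | $\frac{\ln\mathcal R_0}{\mathcal R_0-1}$ | 0.811 | 0.693 | 0.611 | 0.560 | 0.501 |
| reciprocal | $\big(\frac{2\ln\mathcal R_0}{\mathcal R_0^2-1}\big)^{1/2}$ | 0.805 | 0.680 | 0.591 | 0.536 | 0.472 |
| arbitrary, three groups | $\big(\frac{3\ln\mathcal R_0}{\mathcal R_0^3-1}\big)^{1/3}$ | 0.800 | 0.667 | 0.573 | 0.515 | 0.448 |
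| arbitrary | $1/\mathcal R_0$ | 0.667 | 0.500 | 0.400 | 0.345 | 0.286 |

*Table 1. Worst-case critical value for a naive population. The number of groups is unrestricted except in the third row. With four or more groups, the pattern of the first three rows fails for $\mathcal R_0$ close to 1. Theorem 1 gives the exact value in all cases.*

For the homogeneous model, final size minimization is also treated in [Ket21], with a free starting date in [BD21], and under a budget in [BL23]. The largest possible overshoot is computed in [NFOL23].

For structured populations, the critical value appears in the work of Britton, Ball and Trapman [BBT20]. They denote it by $\alpha_*$ and compute it numerically on examples in order to define the disease-induced herd immunity level. Almeida et al. [ABN+20] prove for general contact kernels that the reproduction number left after an epidemic is below one. The same fact is known as subcriticality of the dual kernel of an inhomogeneous random graph [BJR07]. Our question requires a bound in the opposite direction. Bounds under partial knowledge of the population have been obtained for the final size [And11, Kat12, BBB26]. We know of no earlier lower bound on $\overline\alpha$ that is uniform over contact structures, apart from the elementary one $1/\mathcal R_0$.

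On the matrix side, the spectral radius of $\operatorname{diag}(v)K$, for a nonnegative matrix $K$, is log-convex in $\ln v$ [Kin61]. It is convex in $v$ when $K$ is positive semidefinite [Fri81], and this yields the first row of Table 1. Convexity in $v$ fails in the other classes, and we replace it by a comparison along the cycles of the transmission graph.

Section 2 contains the statements. The critical value is defined in Section 2.1 and bounded in Section 2.2, and Section 2.3 deals with the duration of the lockdown. Proofs are gathered in Section 3, and Section 4 gives numerical examples.

## 2 Main results

The population has $n$ groups, of relative sizes $N_i>0$ with $\sum_iN_i=1$. The vectors $S,I\in\mathbb R^n$ collect the susceptible and infected proportions of each group. Products, functions and inequalities of vectors are componentwise, and $v\gg w$ means $v_i>w_i$ for all $i$. We write $[v]=\operatorname{diag}(v)$ and $\mathbf 1=(1,\dots,1)$. The system is
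$$\dot S=-u\nu\,[S]KI,\qquad \dot I=u\nu\,[S]KI-\nu I,\qquad (S,I)(0)=(S_0,I_0), \tag{3}$$
where $\nu>0$ and $K$ is a nonnegative irreducible matrix. With $\rho$ the spectral radius, set
$$\mathcal R(v)=\rho([v]K)=\rho(K[v]),\qquad \mathcal R_0=\mathcal R(\mathbf 1).$$
Herd immunity holds when $\mathcal R(S)\le1$. We assume throughout that
$$S_0\gg0,\qquad I_0\ge0,\qquad I_0\ne0,\qquad S_0+I_0\le\mathbf 1,\qquad \mathcal R(S_0)>1.$$
For $\alpha\in[0,1)$ and $T>0$, let $\mathcal U_{\alpha,T}$ be the set of measurable scalar controls with $\alpha\le u\le1$ on $[0,T]$ and $u=1$ on $(T,\infty)$. The limit of $S(t)$ is denoted by $S_\infty(u)$, and by $S^\alpha_\infty$ when $u\equiv\alpha$ on $[0,\infty)$.

### 2.1 The critical value of a structured population

Every $u\in\mathcal U_{\alpha,T}$ leads to $\mathcal R(S_\infty(u))<1$ (see Section 3.2). There is therefore a first time $t_h$ at which $\mathcal R(S(t_h))=1$. The overshoot and its optimal value are
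$$\mathcal O(u)=\sum_iN_i\big(S_i(t_h)-S_{\infty,i}(u)\big),\qquad \mathcal O^*_{\alpha,T}=\inf_{u\in\mathcal U_{\alpha,T}}\mathcal O(u).$$
For $n=1$ this is the problem of [BDPV21]. Their threshold property extends as follows.

**Proposition 1.** *The map $\alpha\mapsto\mathcal R(S^\alpha_\infty)$ is continuous and strictly decreasing on $[0,1]$, and it equals $1$ at a unique $\overline\alpha\in(0,1)$.*

*(i) $\mathcal O^*_{\alpha,T}\to0$ as $T\to\infty$ if and only if $\alpha\le\overline\alpha$.*

*(ii) As $(S_0,I_0)\to(\mathbf 1,0)$, $\overline\alpha$ tends to a limit $\overline\alpha(K)$. This limit is the only number $\alpha$ for which some $x\gg0$ satisfies*
$$x=\alpha K(\mathbf 1-e^{-x}),\qquad \mathcal R(e^{-x})=1. \tag{4}$$

**Remark 1.** For $n>1$ the herd immunity threshold is a hypersurface, and the number of people infected varies along it. A small overshoot means that the epidemic ends near this hypersurface. It does not mean that it ends at the best point of it.

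Our question is now to compute
$$\boxed{\ \inf\{\overline\alpha(K):\ \rho(K)=\mathcal R_0\}\ }$$
when $K$ ranges over a given class of matrices.

### 2.2 Worst-case populations

We call $K$ *reciprocal* if $d_iK_{ij}=d_jK_{ji}$ for some $d\gg0$. We call it *positive semidefinite* if, in addition, it has no negative eigenvalue. The usual models have $K_{ij}=\sigma_i\beta_{ij}\tau_jN_j$, with positive susceptibilities $\sigma_i$, positive infectivities $\tau_j$ and symmetric contact rates $\beta_{ij}$. They are reciprocal, and they are positive semidefinite when $(\beta_{ij})$ is. This is the case for proportionate mixing, with or without extra contacts inside each group.

A *cycle of length $k\ge1$* is a list of distinct indices $i_1,\dots,i_k$ with $K_{i_1i_2}K_{i_2i_3}\cdots K_{i_ki_1}>0$.

For $r>s>0$ and an integer $p\ge1$, consider the logarithmic mean and the Stolarsky means [Sto75]
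$$L(r,s)=\frac{r-s}{\ln r-\ln s},\qquad L_p(r,s)=L(r^p,s^p)^{1/p}=\Big(\int_0^1(r^ts^{1-t})^p\,dt\Big)^{1/p}.$$
The last expression shows that $L_p(r,s)$ increases to $r$ as $p\to\infty$.

We need one more mean. For $p\ge2$ and $c\in[0,s)$, put $h_c(t)=t(t-c)^{p-1}$, and define $g(c)\in(s,r)$ and $G_p$ by
$$h_c(g(c))=L\big(h_c(r),h_c(s)\big),\qquad G_p(r,s)=\max_{0\le c<s}g(c). \tag{5}$$
The maximum exists because $g$ is continuous and $g(c)\to s$ as $c\to s$. Since $g(0)=L_p(r,s)$, we have $G_p\ge L_p$.

**Theorem 1.** *Let $K$ be nonnegative and irreducible, with $\mathcal R_0=\rho(K)>1$.*

*(i) If $K$ is positive semidefinite, then*
$$\overline\alpha(K)\ge\frac{\ln\mathcal R_0}{\mathcal R_0-1},$$
*with equality if and only if all rows of $K$ have the same sum.*

*(ii) If $K$ is reciprocal, then*
$$\overline\alpha(K)>\sqrt{\frac{2\ln\mathcal R_0}{\mathcal R_0^2-1}}.$$

*(iii) Let $p\ge2$. If $K$ has no cycle longer than $p$, in particular if $n\le p$, then $\overline\alpha(K)\ge1/G_p(\mathcal R_0,1)$.*

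*(iv) In all cases, $\overline\alpha(K)>1/\mathcal R_0$.*

*For every $\mathcal R_0>1$, each bound is the infimum of $\overline\alpha(K)$ over its class. Two groups suffice to approach it in (ii), and $p$ groups suffice in (iii).*

Thus any $\alpha$ strictly below the relevant bound allows an arbitrarily small overshoot, provided the initial state is close enough to $(\mathbf 1,0)$. How close may depend on $K$.

The next statement says when the bound in (iii) reduces to the pattern of Table 1.

**Proposition 2.** *For $p\ge2$, one has $G_p(r,s)=L_p(r,s)$ if and only if $(\partial_r+\partial_s)L_p(r,s)\ge1$. This always holds for $p=2,3$. For $p\ge4$, it holds when $r/s$ is large and fails when $r/s$ is close to $1$.*

Theorem 1 follows from inequalities between three spectral radii. Let
$$m(x)=\int_0^1e^{-tx}\,dt=\frac{1-e^{-x}}{x}.$$

**Theorem 2.** *Let $K$ be nonnegative and irreducible, and let $x\ge0$, $x\ne0$. Put $r=\mathcal R(\mathbf 1)$ and $s=\mathcal R(e^{-x})$.*

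*(i) If $K$ is positive semidefinite, then $\mathcal R(m(x))\le L_1(r,s)$, with equality only if all $x_i$ are equal.*

*(ii) If $K$ is reciprocal, then $\mathcal R(m(x))\le L_2(r,s)$, strictly if $x\gg0$.*

*(iii) If $p\ge2$ and $K$ has no cycle longer than $p$, then $\mathcal R(m(x))\le G_p(r,s)$.*

**Remark 2.** Theorem 2 also applies to uncontrolled epidemics. Let $x\gg0$ solve the final size equation $x=K(\mathbf 1-e^{-x})$, and let $\mathcal R_\infty=\mathcal R(e^{-x})$ be the reproduction number left at the end. Then $\mathcal R(m(x))=1$, so
$$\mathcal R_\infty^p\,e^{-\mathcal R_\infty^p}\ \ge\ \mathcal R_0^p\,e^{-\mathcal R_0^p},$$
with $p=1$ for positive semidefinite $K$ and $p=2$ for reciprocal $K$. This lower bound complements the known inequality $\mathcal R_\infty<1$.

### 2.3 The minimal time problem

The minimal time problem of [BDPV21] asks here for
$$T^*_\varepsilon=\inf\{T>0:\ \mathcal O^*_{\alpha,T}\le\varepsilon\}.$$
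The contact structure affects the strength that the lockdown needs. To leading order, it does not affect the duration.

**Theorem 3.** *Let $0\le\alpha\le\overline\alpha$. There is a constant $C$, depending on $\alpha$, the model and the initial state, such that for all $T>0$*
$$C^{-1}e^{-\nu(1-\alpha)T/2}\le\mathcal O^*_{\alpha,T}\le C\,e^{-\nu(1-\alpha)T/2}.$$
*There is $T_0\ge0$ such that, for every $T>T_0$, the control equal to $\alpha$ on $[T_0,T]$ and to $1$ elsewhere satisfies the upper bound. In particular,*
$$T^*_\varepsilon=\frac{2}{\nu(1-\alpha)}\ln\frac1\varepsilon+O(1)\qquad\text{as }\varepsilon\to0.$$

## 3 Proofs of the main results

### 3.1 Preliminary results

We use the Perron–Frobenius theorem freely. It shows in particular that, on $\{v\gg0\}$, the function $\mathcal R$ is smooth with positive partial derivatives, and the normalized Perron vectors of $[v]K$ are positive and continuous in $v$. The first two lemmas are standard final size arguments.

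**Lemma 1.** *For every measurable $u$ with values in $[0,1]$, $S(t)$ stays in the box $\Sigma=\{v: S_0e^{-K\mathbf 1}\le v\le\mathbf 1\}$, and $I(t)\ne0$. If $u\ge\alpha$ on $[t,\infty)$, then $y=\ln(S(t)/S_\infty(u))$ satisfies*
$$y\ge\alpha K\big(I(t)+S(t)(\mathbf 1-e^{-y})\big), \tag{6}$$
*with equality if $u=\alpha$ almost everywhere on $[t,\infty)$.*

*Proof.* We have $I(t)\ge e^{-\nu t}I_0$. Both $S$ and $S+I$ are nonincreasing and $(S+I)'=-\nu I$. Hence $I\to0$ and $\nu\int_t^\infty I=I(t)+S(t)-S_\infty\le\mathbf 1$. The claims follow from $y=\nu\int_t^\infty uKI$. ∎

**Lemma 2.** *Let $\alpha>0$, $S\gg0$, $I\ge0$ and $\Gamma(y)=K(I+S(\mathbf 1-e^{-y}))$. Suppose that $y,z\ge0$ satisfy $y\ge\alpha\Gamma(y)$ and $z=\alpha\Gamma(z)$. If $y\ne0$, which is automatic when $I\neq0$, then $y\gg0$ and $y\ge z$.*

*Proof.* If $y_j>0$ and $K_{ij}>0$, then $y_i>0$. Irreducibility gives $y\gg0$. Let $\theta$ be the largest number in $(0,1]$ with $y\ge\theta z$. If $\theta<1$, then $z\ne0$, hence $z\gg0$. Strict concavity then gives $y\ge\alpha\Gamma(\theta z)\gg\theta\alpha\Gamma(z)=\theta z$, contrary to the choice of $\theta$. ∎

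The next lemma contains all the one-variable analysis that we need. For real $x\ge0$, let
$$A(x)=\frac1{m(x)}=\frac{x}{1-e^{-x}},\qquad B(x)=\frac1{m(-x)}=\frac{x}{e^x-1}.$$
Then $A(0)=B(0)=1$, $A-B=x$ and $A/B=e^x$. For $r>s>0$,
$$A\Big(\ln\frac rs\Big)=\frac{r}{L(r,s)},\qquad B\Big(\ln\frac rs\Big)=\frac{s}{L(r,s)}. \tag{7}$$

**Lemma 3.** *Let $\Psi=\lambda A^\kappa+\mu B^\kappa$ with $\lambda,\mu,\kappa>0$. Suppose that $\Psi(x^*)=1$ and $\Psi'(x^*)=0$ for some $x^*>0$.*

*(a) If $\kappa\ge1/3$, then $\Psi>1$ on $[0,\infty)\setminus\{x^*\}$.*

*(b) If $\Psi(\xi_0)\ge1$ for some $\xi_0\in[0,x^*)$, then $\Psi\ge1$ on $[\xi_0,\infty)$.*

*(c) If $\kappa<1/3$ and $x^*$ is small enough in terms of $\kappa$, then $\Psi(0)<1$.*

*Proof.* For $x>0$ we have $B<1<A$, $A'/A=(1-B)/x$ and $B'/B=(1-A)/x$. Therefore
$$\frac x\kappa\Psi'=\lambda A^\kappa(1-B)-\mu B^\kappa(A-1), \tag{8}$$
and $\Psi'$ has the sign of
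$$\omega(x)=\ln\frac\lambda\mu+\kappa x-W(x),\qquad W=\ln\frac{A-1}{1-B}.$$
The function $W$ is positive, since $A+B=x\coth(x/2)>2$. It is analytic at $0$, with $W=x/3-x^3/405+O(x^5)$. The formulas for $A'$ and $B'$ give $xW'=x-2\sinh W$. Differentiating twice,
$$xW'''+2(1+\cosh W)\,W''=-2(W')^2\sinh W\le0.$$
Since $W''<0$ for small $x>0$, an integrating factor shows that $W''<0$ on $(0,\infty)$. So $\omega$ is strictly convex, with $\omega'(0)=\kappa-1/3$ and $\omega(x^*)=0$.

In case (a), $\omega$ is strictly increasing, so $x^*$ is the strict global minimum point of $\Psi$.

In case (b), the mean value theorem gives a point of $(\xi_0,x^*)$ where $\omega\le0$. By strict convexity, $\{\omega\le0\}$ is an interval with right endpoint $x^*$. Thus $\Psi$ increases before this interval, decreases on it, and increases after it. Its minimum on $[\xi_0,\infty)$ is attained at $\xi_0$ or at $x^*$.

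In case (c), $\omega$ decreases on $(0,x^*)$ and so is positive there. Hence $\Psi(0)<\Psi(x^*)$. ∎

The last lemma is our substitute for convexity of the spectral radius.

**Lemma 4.** *Let $K,x,r,s$ be as in Theorem 2. Suppose that $G>0$ and $U,V\gg0$ satisfy*
$$r\,U_i\,m(x_i)+s\,V_i\,m(-x_i)\le G\quad\text{for all } i, \tag{9}$$
*and that, for every cycle $\mathcal C$, of length $k$ say,*
$$\Big(\prod_{i\in\mathcal C}U_i\Big)^{1/k}+\Big(\prod_{i\in\mathcal C}V_i\Big)^{1/k}\ge1. \tag{10}$$
*Then $\mathcal R(m(x))\le G$.*

*Proof.* Take $\varphi,\chi\gg0$ with $K\varphi=r\varphi$ and $[e^{-x}]K\chi=s\chi$. Let $M=[m(x)]K$ and
$$\widetilde M_{ij}=M_{ij}\Big(U_i\frac{\varphi_j}{\varphi_i}+V_i\frac{\chi_j}{\chi_i}\Big).$$
Since $e^{x_i}m(x_i)=m(-x_i)$, the $i$-th row sum of $\widetilde M$ is the left side of (9).

The geometric mean is superadditive, and the ratios $\varphi_j/\varphi_i$ and $\chi_j/\chi_i$ telescope along a cycle. So the geometric mean of $\widetilde M_{ij}/M_{ij}$ along a cycle is at least the left side of (10), hence at least $1$. The edges of a closed walk split into cycles. It follows that $(M^q)_{11}\le(\widetilde M^q)_{11}\le G^q$ for all $q\ge1$. As $M$ is irreducible, $\rho(M)=\limsup_q\,((M^q)_{11})^{1/q}\le G$. ∎

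### 3.2 Proof of Proposition 1

Apply a constant control $\alpha\in[0,1]$ from a state $(S,I)$ with $S\gg0$ and $I\ne0$. By Lemmas 1 and 2, $\ln(S/S_\infty)$ is the only nonnegative solution of $y=\alpha\Gamma(y)$. Since it is bounded and unique, it depends continuously on $(\alpha,S,I)$. If $y,y'$ correspond to $\alpha<\alpha'$, then $y'\ge y$ by Lemma 2 (trivially if $\alpha=0$), and so
$$y'=\alpha'\Gamma(y')\gg\alpha\Gamma(y')\ge\alpha\Gamma(y)=y. \tag{11}$$
Thus $\mathcal R(S_\infty^\alpha)$ is continuous and strictly decreasing. It exceeds $1$ at $\alpha=0$.

If $u=1$ after time $T$, then $y=\ln(S(T)/S_\infty)\gg0$ satisfies
$$y=K\big(I(T)+S_\infty(e^y-\mathbf 1)\big)\gg K[S_\infty]y.$$
Hence $\mathcal R(S_\infty(u))<1$. Taking $u\equiv1$ shows that $\overline\alpha$ exists and lies in $(0,1)$.

On $\Sigma$, the partial derivatives of $\mathcal R$ lie between two positive constants. Since $S(t_h)\ge S_\infty(u)$, there is $C$ independent of $u$ and $T$ such that
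$$C^{-1}\mathcal O(u)\le1-\mathcal R(S_\infty(u))\le C\,\mathcal O(u). \tag{12}$$
Let $\alpha>\overline\alpha$ and $u\in\mathcal U_{\alpha,T}$. Inequality (6) at $t=0$ and Lemma 2 give $S_\infty(u)\le S^\alpha_\infty$. Hence $C\,\mathcal O(u)\ge1-\mathcal R(S^\alpha_\infty)>0$, which is the "only if" part of (i). The "if" part is the upper bound of Theorem 3, proved in Section 3.5.

For (ii), the pair $(\overline\alpha,\ln(S_0/S^{\overline\alpha}_\infty))$ is bounded, and each of its limit points $(\alpha,x)$ solves (4). As $\mathcal R_0>1$, we have $x\ne0$, hence $\alpha>0$ and $x\gg0$. Two solutions of (4) with $\alpha<\alpha'$ would satisfy $x\ll x'$, by Lemma 2 and (11) with $(S,I)=(\mathbf 1,0)$. This contradicts $\mathcal R(e^{-x})=\mathcal R(e^{-x'})$. ∎

### 3.3 Proof of Theorem 1

We use Theorem 2, which is proved independently in Section 3.4.

**Step 1: the lower bounds.** The first equation of (4) reads $x=\overline\alpha(K)\,K[m(x)]x$ with $x\gg0$. Therefore
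$$1/\overline\alpha(K)=\mathcal R(m(x)).$$
Theorem 2 with $(r,s)=(\mathcal R_0,1)$ gives the inequalities (i)–(iii), and $m(x)\ll\mathbf 1$ gives (iv).

Equality in (i) forces $x$ to be constant, and then $K\mathbf 1$ is constant by (4). Conversely, if the row sums are equal, then $K\mathbf 1=\mathcal R_0\mathbf 1$, and $x=(\ln\mathcal R_0)\mathbf 1$ solves (4) with the value (2).

**Step 2: realizing a given $x$.** Let $K$ be irreducible, and let $x\gg0$ be any vector with $\mathcal R(e^{-x})=1$. Let $v$ be a right Perron vector of $K[m(x)]$, and set
$$K'=[x/v]\,K\,[x/v]^{-1}.$$
The matrices $K$ and $K'$ define the same function $\mathcal R$ and belong to the same classes. Moreover
$$K'(\mathbf 1-e^{-x})=K'[m(x)]x=\mathcal R(m(x))\,x.$$
By Proposition 1(ii), $\overline\alpha(K')=1/\mathcal R(m(x))$.

**Step 3: extremal populations.** Fix $p\ge2$, $r>s>0$ and $c\in[0,s)$. Let $K$ be the $p\times p$ matrix with
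$$K_{i,i+1}=1\ \ (i<p),\qquad K_{p1}=h_c(r),\qquad K_{ii}=c\ \ (i\ge2),$$
and all other entries zero. For $v=(v_1,1,\dots,1)$, the characteristic polynomial of $[v]K$ is $h_c(t)-h_c(r)v_1$. So $\mathcal R(v)$ is the solution $t>c$ of $h_c(t)=h_c(r)v_1$. Put
$$\xi(c)=\ln\frac{h_c(r)}{h_c(s)},\qquad x=(\xi(c),0,\dots,0).$$
By (5) and (7),
$$\mathcal R(\mathbf 1)=r,\qquad \mathcal R(e^{-x})=s,\qquad \mathcal R(m(x))=g(c). \tag{13}$$

Now take $(r,s)=(\mathcal R_0,1)$. Replace the zero entries of $x$ by a small $\delta>0$, and adjust $x_1$ by the implicit function theorem so that $\mathcal R(e^{-x})=1$ still holds. Step 2 gives $p$-group matrices of spectral radius $\mathcal R_0$ whose critical values tend to $1/g(c)$ as $\delta\to0$.

A maximizing $c$ shows that (iii) is sharp. The choice $p=2$, $c=0$ shows that (ii) is sharp, because every irreducible $2\times2$ matrix is reciprocal. The choice $c=0$, $p\to\infty$ shows that (iv) is sharp, because $L_p(\mathcal R_0,1)\to\mathcal R_0$. ∎

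In these populations one group acquires almost all the immunity, and the others only relay the infection back to it.

### 3.4 Proof of Theorem 2 and Proposition 2

Note that $r>s>0$. The function $m$ is strictly log-convex and $m(0)=1$. Hence, for real $y,z\ge0$ and $t\in[0,1]$,
$$m(y)m(z)\le m(y+z),\qquad m(ty)\le m(y)^t, \tag{14}$$
and the first inequality is strict when $y,z>0$.

**Step 1: a tangent inequality.** Fix $p\ge1$, and write $L_p=L_p(r,s)$, $a=\partial_rL_p$, $b=\partial_sL_p$ and $x^*=p\ln(r/s)$. By (7) and direct differentiation,
$$A(x^*)=\frac{r^p}{L_p^p},\quad B(x^*)=\frac{s^p}{L_p^p},\quad \frac{ar}{L_p}=\frac{A(x^*)-1}{x^*},\quad \frac{bs}{L_p}=\frac{1-B(x^*)}{x^*}. \tag{15}$$
In particular $a,b>0$ and $ar+bs=L_p$. By (8) and (15), the function $\Psi_p=aA^{1/p}+bB^{1/p}$ satisfies
$$\Psi_p(x^*)=1,\qquad \Psi_p'(x^*)=0,\qquad \Psi_p(0)=a+b.$$
If $a+b\ge1$, Lemma 3(b) gives $\Psi_p\ge1$ on $[0,\infty)$, that is,
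$$m(y)^{1/p}\le a+b\,e^{-y/p}\qquad\text{for all } y\ge0. \tag{16}$$
For $p\le3$, Lemma 3(a) shows that $a+b>1$ and that (16) is strict for $y\ne x^*$. In this range, (16) expresses the concavity of $L_p$, which is known [LP98].

**Step 2: reciprocal matrices.** If $K$ is reciprocal, then $H=[d]^{1/2}K[d]^{-1/2}$ is symmetric, and $\mathcal R(v)$ is the largest eigenvalue of $H_v=[v]^{1/2}H[v]^{1/2}$.

If $K$ is positive semidefinite, $\mathcal R(v)$ is also the largest eigenvalue of $H^{1/2}[v]H^{1/2}$, so it is subadditive in $v$ (cf. [Fri81]). By (16) with $p=1$,
$$\mathcal R(m(x))\le\mathcal R(a\mathbf 1+be^{-x})\le ar+bs=L_1.$$
The first inequality is strict unless every $x_i$ equals $x^*$. This proves (i).

For (ii), use (14) and (16) with $p=2$:
$$\sqrt{m(x_i)m(x_j)}\le\sqrt{m(x_i+x_j)}\le a+b\,e^{-(x_i+x_j)/2}.$$
Thus $H_{m(x)}\le aH_{\mathbf 1}+bH_{e^{-x}}$ entrywise, strictly on the nonzero entries if $x\gg0$. The spectral radius is strictly monotone on irreducible nonnegative matrices, and subadditive on symmetric ones. Hence $\mathcal R(m(x))\le ar+bs=L_2$, strictly if $x\gg0$.

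**Step 3: cycles of length at most $p$, when $a+b\ge1$.** We apply Lemma 4 with $U_i=aA(x_i)$, $V_i=bB(x_i)$ and $G=L_p$. Condition (9) holds with equality. Let $\mathcal C$ be a cycle of length $k\le p$, and let $X=\sum_{i\in\mathcal C}x_i$. By (14) and (16),
$$\prod_{i\in\mathcal C}m(x_i)^{1/k}\le m(X)^{1/k}\le m(pX/k)^{1/p}\le a+b\,e^{-X/k}.$$
Dividing by the left side gives (10). Hence $\mathcal R(m(x))\le L_p\le G_p(r,s)$.

**Step 4: a second tangent inequality, when $a+b<1$.** Equation (5) can be written
$$h_c(g(c))^{1/p}=L_p\big(h_c(r)^{1/p},h_c(s)^{1/p}\big).$$
Since $h_c(t)^{1/p}=t-\frac{p-1}{p}c+O(c^2)$, we get
$$g'(0)=\frac{p-1}{p}\,(1-a-b)>0. \tag{17}$$
So $G:=G_p(r,s)$ exceeds $L_p$ and is attained at some $c^*\in(0,s)$. Define $\theta\in(0,1)$ by $\theta r+(1-\theta)s=G$. Put $\kappa=1/(p-1)$ and
$$\Psi=\theta\Big(\frac{GA}{r}\Big)^\kappa+(1-\theta)\Big(\frac{GB}{s}\Big)^\kappa.$$
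We claim that
$$\Psi\ge1\quad\text{on }[\xi_0,\infty),\qquad\text{where }\xi_0=\ln(r/s). \tag{18}$$

Let $c\in[0,s)$ and $\xi(c)=\ln(h_c(r)/h_c(s))$. By (5), (7) and $g(c)\le G$,
$$A(\xi(c))=\frac{h_c(r)}{h_c(g(c))}\ge\frac rG\Big(\frac{r-c}{G-c}\Big)^{p-1},\qquad B(\xi(c))=\frac{h_c(s)}{h_c(g(c))}\ge\frac sG\Big(\frac{s-c}{G-c}\Big)^{p-1}.$$
Consequently
$$\Psi(\xi(c))\ge\frac{\theta(r-c)+(1-\theta)(s-c)}{G-c}=1,$$
with equality at $c^*$. The map $\xi$ is an increasing bijection from $[0,s)$ onto $[p\xi_0,\infty)$. So $\xi(c^*)>\xi_0$ is an interior local minimum point of $\Psi$, where $\Psi=1$ and $\Psi'=0$. By (7), $\Psi(\xi_0)=(G/L(r,s))^\kappa$, which is at least $1$ because $G\ge L_p\ge L_1$. Lemma 3(b) now gives (18).

**Step 5: cycles of length at most $p$, when $a+b<1$.** With the notation of Step 4, let $y_i=\max(x_i,\xi_0)$ and
$$P_i=\frac{(GA(y_i)/r)^\kappa}{\Psi(y_i)},\qquad Q_i=\frac{(GB(y_i)/s)^\kappa}{\Psi(y_i)}.$$
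Then $\theta P_i+(1-\theta)Q_i=1$. Also $P_i\ge Q_i$, since $A(y_i)/B(y_i)=e^{y_i}\ge r/s$. We apply Lemma 4 with
$$U_i=\theta P_i^p,\qquad V_i=(1-\theta)Q_i^p.$$

To check (9), consider the convex function $f_i(y)=rU_i\,m(y)+sV_i\,m(-y)$. By (18),
$$f_i(y_i)=\frac{G\,\big(\theta P_i+(1-\theta)Q_i\big)}{\Psi(y_i)^{p-1}}\le G.$$
This is (9) when $x_i\ge\xi_0$. When $x_i<\xi_0$, we have $y_i=\xi_0$ and $P_i=Q_i=1$. Then $f_i(0)=G$, and convexity on $[0,\xi_0]$ gives $f_i(x_i)\le G$.

To check (10), we use Chebyshev's inequality: if $P\ge Q$ and $P'\ge Q'$, then
$$\theta PP'+(1-\theta)QQ'\ge\big(\theta P+(1-\theta)Q\big)\big(\theta P'+(1-\theta)Q'\big).$$
By induction, $\theta\prod_{\mathcal C}P_i+(1-\theta)\prod_{\mathcal C}Q_i\ge1$ for every cycle $\mathcal C$. Its length $k$ satisfies $p/k\ge1$, so Jensen's inequality gives
$$\theta\Big(\prod_{\mathcal C}P_i\Big)^{p/k}+(1-\theta)\Big(\prod_{\mathcal C}Q_i\Big)^{p/k}\ge1.$$
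This is (10). Hence $\mathcal R(m(x))\le G_p(r,s)$, and Theorem 2 is proved.

**Step 6: proof of Proposition 2.** If $a+b<1$, then $G_p>L_p$ by (17). If $a+b\ge1$, Step 3 applied to the examples (13) gives $g(c)\le L_p$ for all $c$, so $G_p=L_p$.

We saw in Step 1 that $a+b>1$ for $p\le3$. For $p\ge4$ and $r/s$ close to $1$, Lemma 3(c) gives $a+b=\Psi_p(0)<1$. Finally, (15) gives $b=B(x^*)^{-1/p}(1-B(x^*))/x^*$, which tends to infinity with $r/s$. ∎

### 3.5 Proof of Theorem 3

Put $\eta=e^{-\nu(1-\alpha)T}$. Below, $C$ and $\gamma$ are positive constants, independent of $u$ and $T$, that may change from line to line. By (12), it suffices to estimate $\delta=1-\mathcal R(S_\infty(u))$. For $u\in\mathcal U_{\alpha,T}$, Lemma 1 gives $y=Kz$, where
$$y=\ln\frac{S(T)}{S_\infty},\qquad z=I(T)+S_\infty(e^y-\mathbf 1)=I(T)+S(T)(\mathbf 1-e^{-y}). \tag{19}$$

**Step 1: the lower bound.** Let $\ell$ be the left Perron vector of $[S_\infty]K$ with $\sum_i\ell_i=1$. Since $\Sigma$ is compact, $\ell\ge\gamma\mathbf 1$. From $u\ge\alpha$ and $S(t)\ge S_\infty$ we get
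$$\frac{d}{dt}\,\ell\cdot I\ge\nu\big(\alpha(1-\delta)-1\big)\,\ell\cdot I,$$
and hence $\ell\cdot I(T)\ge\gamma\,\eta\,e^{-\nu\delta T}$.

By (19), $z\ge I(T)+[S_\infty]Kz+\frac12S_\infty y^2$. Also $|y|\ge\gamma\,\ell\cdot z$, because $z\ge0$ and $K$ has no zero column. Taking the scalar product with $\ell$,
$$\ell\cdot I(T)\le\delta\,\ell\cdot z-\gamma\,(\ell\cdot z)^2\le C\delta^2.$$
Thus $\delta^2e^{\nu\delta T}\ge\gamma\eta$. If $\nu\delta T\le1$, this gives $\delta\ge\gamma\sqrt\eta$. Otherwise $\delta>1/(\nu T)\ge\frac{1-\alpha}{2}\sqrt\eta$.

**Step 2: choice of the switching time.** Consider the control equal to $1$ before $T_0$ and to $\alpha$ on $[T_0,\infty)$. Its final state $\overline S$ is continuous in $T_0$, by Section 3.2. For $T_0=0$ we have $\mathcal R(\overline S)\ge1$, since $\alpha\le\overline\alpha$. When $T_0$ is the time at which the uncontrolled epidemic reaches herd immunity, $\mathcal R(\overline S)\le1$. We may therefore fix $T_0$ with $\mathcal R(\overline S)=1$.

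Let $\ell$ now be a left Perron vector of $[\overline S]K$, and let $J=\ell\cdot I$. For $t\ge T_0$,
$$\dot J\le\big(-\nu(1-\alpha)+C|S-\overline S|\big)J,\qquad |S(t)-\overline S|\le C\int_t^\infty J.$$
Since $S\to\overline S$, the first inequality shows that $J$ decays exponentially. The second then shows that $|S-\overline S|$ is integrable. Using both once more,
$$|I(t)|+|S(t)-\overline S|\le Ce^{-\nu(1-\alpha)t}. \tag{20}$$

**Step 3: the upper bound.** Lift this lockdown at a time $T>T_0$. Since $0\le y\le K\mathbf 1$, we have $\mathbf 1-e^{-y}\le y-\gamma y^2$. So (19) and (20) give
$$z\le[\overline S]Kz-\gamma\,y^2+C\eta\,\mathbf 1.$$
Taking the scalar product with $\ell$ cancels the terms in $z$ and leaves $|y|^2\le C\eta$. Therefore
$$\delta\le C|\overline S-S_\infty|\le C(\eta+|y|)\le C\sqrt\eta.$$
For $T\le T_0$ the upper bound follows from $\mathcal O\le1$, after enlarging $C$. The formula for $T^*_\varepsilon$ follows by inverting the two bounds. ∎

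## 4 Numerical illustrations

A two-group example shows that (2) can fail with moderate parameters. Take $\mathcal R_0=3$, no transmission within either group, and $e^{-x}=(1/6,\,2/3)$. Step 2 of Section 3.3 produces
$$K\approx\begin{pmatrix}0&9.97\\0.903&0\end{pmatrix},\qquad \overline\alpha(K)=\sqrt{\tfrac25\,\ln6\,\ln\tfrac32}\approx0.539.$$
The homogeneous value is $0.549$, and the bound of Theorem 1(ii) is $0.524$. From a nearly naive state, a lockdown with $\alpha=0.545$ can therefore make the overshoot arbitrarily small in the homogeneous population. It cannot do so in this one, whatever its timing and duration.

The study [BDPV21] uses $\mathcal R_0=2.9$ and $\nu=0.1$ per day, for France in the spring of 2020. By Table 1, the level $\alpha=0.53$ suffices, in the naive limit, for every reciprocal population with this $\mathcal R_0$. Ignorance of a reciprocal contact structure thus raises the required reduction of contacts from about $44.0\%$ to about $46.4\%$. With no assumption on the structure, it rises to about $65.5\%$.

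The French lockdown level $\alpha=0.231$ used there lies below all these bounds. For it, the leading term of $T^*_\varepsilon$ in Theorem 3 is about $60\log_{10}(1/\varepsilon)$ days.
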